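# Polynomial-Time Navigation Transformations for Three-Dimensional Polyhedral Environments of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that maps the interior of any compact, connected polyhedral 3-manifold in $\mathbb R^3$ homeomorphically onto a *wire world*, the complement of finitely many curves and points. There, straight lines reach any goal from almost every start. Obstacles may have any genus and may be knotted or linked. The core is a polynomial-time version of Fox's re-embedding theorem. The map is piecewise smooth and is returned as a composition of $O(k+1)$ maps of polynomial size, where $k$ is at most the first Betti number of the freespace and at most two more than the nesting number of its plane sections. Pulling back straight lines gives a discontinuous but well-posed feedback for a fully actuated point robot. It is safe and converges from almost every start, also when polyhedral obstacles of familiar shape are discovered during execution. In a fixed map, path lengths are polynomial for bounded $k$. For general $k$ our length bound is exponential.

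## 1 Introduction

A reactive planner can treat a complicated freespace as a simple one if it has a change of coordinates between the two. In the plane, such a map can be assembled from polygonal data while the robot moves. This paper constructs one in polynomial time for three-dimensional polyhedral freespaces of every topological type. Two choices make this possible. The model obstacles are wires instead of balls, and the map is not required to extend across the obstacles.

### 1.1 Motivation and Prior Work

**Reactive Navigation.** Rimon and Koditschek [2] navigate by deforming obstacles to balls, and Loizou [3] deforms them to points. Vasilopoulos et al. [1] compute a deformation online for planar polygons by purging one triangle at a time. They close by asking for a three-dimensional version. They expect it to require obstacles of genus zero, with any holes patched beforehand. Recent work in three dimensions replaces obstacles by star-shaped proxies [4].

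The difficulty is topological. A sphere world in $\mathbb R^3$ is simply connected, so it cannot model a room containing a ring. Allowing wires does not suffice if the map must deform the obstacles themselves. A block pierced by a knotted tunnel has a non-free fundamental group, so no homeomorphism of $\mathbb R^3$ turns it into a thickened graph.

Feedback over a cell decomposition [5] solves polyhedral navigation by another route, cutting the freespace along faces that depend on the goal. Our question is the one in [1]: whether an exact, goal-independent change of coordinates can be computed efficiently.

**Re-embedding.** Fox [6] proved that every compact connected 3-manifold in $S^3$ has another embedding whose complement is a union of handlebodies. Scharlemann and Schultens [7] attach a connectivity graph to a height function. They show that horizontal circles can serve as the meridians of such handlebodies exactly when this graph is a tree. Fox's theorem also underlies the decidability of embeddability of abstract 3-manifolds in $S^3$ [8], a problem that is NP-hard [9]. We know of no earlier polynomial-time version of the theorem.

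**Computing Homeomorphisms.** Planar polygons admit homeomorphisms with quadratically many affine pieces [10]. Volumetric methods treat shellable meshes [11] and balls [12]. In three dimensions, natural constructions can become exponentially large. An unknotted polygon may bound only exponentially large discs [13], and a triangulated 3-sphere may need exponentially many edge expansions to become polytopal [14].

### 1.2 Summary of Contributions

Theorem 1 computes a Fox re-embedding in polynomial time, as a composition of piecewise linear (PL) maps. Theorem 2 turns it into a homeomorphism onto a wire world. Theorems 3 and 4 give the resulting controllers.

Several ingredients are borrowed. Cutting at innermost discs and rerouting the severed handles is the classical strategy behind Fox's theorem. Capping horizontal circles and the connectivity graph appear in [7]. We also use Alexander's coning trick, Connelly's collaring argument [16], and routing in the spirit of Pach and Wenger [17].

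What is new is the control of complexity. Each intermediate space is built directly from one slicing of the input, so sizes do not compound. All handles at one nesting depth are removed together. The final 3-sphere is put in standard form in a bounded number of steps.

### 1.3 Organization of the Paper

Section 2 states the problem. Section 3 introduces the intermediate spaces, and Section 4 constructs the maps between them. Section 5 treats the controller, Section 6 collects the algorithm, and Section 7 concludes. Appendix A develops the computational tools, and Appendix B contains the proofs.

## 2 Problem Formulation

We consider a point robot with dynamics $\dot x=u$ and a goal $x_d$ in the interior $\mathcal F^\circ$ of its freespace.

**Assumption 1.** The freespace $\mathcal F\subset\mathbb R^3$ is a compact, connected, polyhedral 3-manifold with boundary. Its boundary is triangulated with $n$ triangles. The vertex coordinates are rational, with numerators and denominators at most $L$ in absolute value.

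**Definition 1.** A *wire world* is a set $\mathbb R^3\setminus\Gamma$, where $\Gamma$ is closed, semialgebraic and of dimension at most one. A *navigation transformation* is a semialgebraic, locally bi-Lipschitz homeomorphism from $\mathcal F^\circ$ onto a wire world.

A *hole* of a compact planar set is a bounded component of its complement. The *nesting number* $\nu$ is the greatest length of a sequence of components of one plane section of $\mathcal F$, each lying in a hole of the preceding one. It can be small even when the first Betti number $b_1(\mathcal F)$ is large, as in a room containing many widely separated rings.

**Definition 2.** A point is *small* if its coordinates are rational with numerators and denominators bounded by $(nL)^{O(1)}$. A polyhedron is *small* if it is given as a union of $n^{O(1)}$ simplices with small vertices. A continuous map is *small* if its graph is a small polyhedron.

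Polyhedra lie in Euclidean spaces of bounded dimension, and all exponents are absolute constants. Whenever we call an object small, we also assert that it is computed in time polynomial in $n$ and $\log L$. We write $I=[0,1]$.

## 3 Navigational Representation of the Environment

### 3.1 Sliced Space

We first remove a tiny box around each vertex, so that a height function has only simple saddles on the boundary.

**Lemma 1.** *There are a small triangulated polyhedron $B\subset\mathcal F$, a small homeomorphism $\mathcal F\to B$, and a linear function $z$ with small coefficients such that:*

1. *the vertices of $B$ have distinct heights $z$;*
2. *near each vertex $v\in\partial B$, the plane $z=z(v)$ meets $\partial B$ in at most four rays;*
3. *a generic horizontal section of $B$ has at most $\nu+2$ mutually nested components.*

Let $b$ be a quarter of the least height difference between vertices. Call $\{|z-z(v)|\le b\}$ a *critical slab*, and call the closed slabs between consecutive critical slabs *regular*.

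- A *chamber* is a component of the part of $B$ in a critical slab.
- A *wall* is a component of the part of $\partial B$ in a critical slab.
- A *duct* is a component of the part of $B$ in a regular slab.

**Lemma 2.** *Each duct has a small homeomorphism onto $P\times I$, where $P$ is its middle section, taking its part in $\partial B$ to $\partial P\times I$. Each wall has genus zero.*

The components of $\partial P\times I$ are the *lateral annuli* of the duct. One is outer, and the others are inner. Let $P^+$ be the polygon obtained by filling the holes of $P$. The *depth* of the duct is the number of components of the same section that contain $P$ in a hole.

The *connectivity graph* has the chambers as vertices and the ducts as edges. Choose a spanning tree greedily, in order of increasing depth. The ends of a non-tree duct of depth $\delta$ are then joined by tree ducts of depth at most $\delta$.

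Let $\delta_1>\dots>\delta_k$ be the depths that occur among non-tree ducts. Collapsing chambers to points and ducts to edges is onto on fundamental groups, so there are at most $b_1(\mathcal F)$ non-tree ducts. With Lemma 1, this gives

$$k\le\min\{b_1(\mathcal F),\ \nu+2\}.\tag{1}$$

### 3.2 Intermediate Spaces

To *cut* a duct $P\times I$, replace it by two *stubs*, $P^+\times[0,\tfrac13]$ and $P^+\times[\tfrac23,1]$. They are glued to the chambers along $P\times\{0\}$ and $P\times\{1\}$. The gluing is abstract, so distinct stubs are disjoint. The discs $P^+\times\{\tfrac13\}$ and $P^+\times\{\tfrac23\}$ are the *feet* of the duct. On the boundary, cutting replaces each lateral annulus by two discs.

Let $W_j$ be $B$ with all non-tree ducts of depths $\delta_1,\dots,\delta_j$ cut. Thus $W_0=B$. Each $W_j$ is a small 3-manifold defined directly from $B$.

**Lemma 3.** *(a) Suppose a set of ducts contains, with each duct, all ducts in its holes. Then cutting this set gives a manifold with a PL embedding in $\mathbb R^3$.*

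*(b) The two feet of a non-tree duct of depth $\delta_j$ lie on the same component of $\partial W_j$.*

### 3.3 Closed Space

A *2-handle* is a product of a disc with $I$, attached along its lateral side. Attach one to $W_k$ along every lateral annulus of every tree duct. Each boundary component of the result is a wall $A$ with its boundary circles capped by discs. By Lemma 2 this is a sphere, denoted $\hat A$.

Attach a cone to each $\hat A$, and call the resulting closed manifold $X$. We represent $S^3$ as two copies of $[-1,1]^3$ glued along their boundaries.

**Proposition 1.** *There is a small homeomorphism $X\to S^3$.*

The proofs of Lemmas 1–3 and Proposition 1 are in Appendix B.1.

## 4 The Homeomorphism Between the Freespace and the Model Space

### 4.1 Removing the Ducts of One Depth

Once its holes are filled, a duct is a 1-handle. Lemma 3(b) supplies a boundary path between its feet, and a 2-handle along that path cancels it.

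**Proposition 2.** *For $1\le j\le k$, two rounds of attaching 2-handles along pairwise disjoint small annuli turn $W_{j-1}$ into a manifold with a small homeomorphism onto $W_j$.*

In particular, there is a small embedding $W_{j-1}\to W_j$.

**Theorem 1.** *Under Assumption 1, one can compute in time polynomial in $n$ and $\log L$ a chain of small PL embeddings*

$$\mathcal F\to W_0\to W_1\to\dots\to W_k\to S^3,$$

*with $k$ satisfying (1), whose composition $f$ has these properties:*

1. *The closure of $S^3\setminus f(\mathcal F)$ is a disjoint union of handlebodies.*
2. *The map $f$ can be evaluated exactly at rational points in polynomial time.*
3. *The map $f$ is affine on each of $n^{O(k+1)}$ convex sets covering $\mathcal F$.*

### 4.2 Shrinking the Complement to Wires

We next replace the inclusion into a manifold with an added handle or cone by a map that omits only a curve or a point. Write $r=\|p\|_\infty$. For $1<r\le2$, define

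$$(p,t)\mapsto\Big(\min\Big\{1,\frac{r-1}{1-|t|}\Big\}\,p,\ t\Big),\qquad p\in\mathbb R^2,\ |t|\le1,\tag{2}$$

$$p\mapsto\frac{2(r-1)}{r}\,p,\qquad p\in\mathbb R^3.\tag{3}$$

The minimum in (2) is read as $1$ when $|t|=1$.

**Lemma 4.** *Let $W'$ be obtained from a small 3-manifold $W$ by attaching 2-handles along disjoint small annuli, or by attaching cones to boundary spheres. There is a locally bi-Lipschitz open embedding $W^\circ\to (W')^\circ$ that omits exactly one arc per handle, or one point per cone. It is the identity outside disjoint regions, and on each region it is conjugate to (2) or (3) by a small homeomorphism.*

**Theorem 2.** *Under Assumption 1, a navigation transformation $h:\mathcal F^\circ\to\mathbb R^3\setminus\Gamma$ can be computed in time polynomial in $n$ and $\log L$. It is a composition of $O(k+1)$ maps, with $k$ as in (1), each having $n^{O(1)}$ semialgebraic branches of bounded degree. The maps $h$ and $h^{-1}$, and their one-sided directional derivatives, can be evaluated with $n^{O(1)}$ arithmetic operations, comparisons and square roots.*

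The proofs are in Appendix B.2. The transformation does not depend on the goal.

## 5 Reactive Controller

### 5.1 Controller in a Fixed Map

Put $y=h(x)$ and $y_d=h(x_d)$. For $x\ne x_d$, let $w(x)$ be the one-sided derivative of $h^{-1}$ at $y$ in the direction $y_d-y$. It exists and is nonzero because $h$ is semialgebraic and locally bi-Lipschitz. Define

$$u(x)=s(x)\frac{w(x)}{\|w(x)\|},\qquad s(x)=\min\{1,\ d(x,\partial\mathcal F),\ \|x-x_d\|\},\tag{4}$$

and $u(x_d)=0$. Evaluating (4) does not require a description of $\Gamma$.

**Theorem 3.** *Under Assumption 1, for every goal $x_d\in\mathcal F^\circ$ the law (4) has these properties:*

1. *From every initial state in $\mathcal F^\circ$, there is a unique absolutely continuous forward solution. It remains in $\mathcal F^\circ$ for all time, with speed at most one.*
2. *The goal is the only equilibrium. It attracts every initial state outside a relatively closed semialgebraic set of dimension at most two.*
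3. *Every trajectory has length at most $n^{O(k+1)}\operatorname{diam}\mathcal F$.*

### 5.2 Hybrid Controller

As in [1], consider a known workspace and finitely many familiar obstacles, each identified and localized exactly once it comes within range $R$. The mode $\mathcal I$ is the set of obstacles mapped so far.

**Assumption 2.** For each $\mathcal I$, remove the closed obstacles in $\mathcal I$ from the open workspace. The component containing $x_d$ is the interior of a polyhedron $\mathcal F^{\mathcal I}$ satisfying Assumption 1.

Obstacles may overlap, and their unions may have any topology. The true freespace is the one obtained when all obstacles are mapped.

Fix $0<T<R$. At times $0,T,2T,\dots$, the robot adds all obstacles within range to $\mathcal I$. Between these times it follows (4) for $\mathcal F^{\mathcal I}$.

**Theorem 4.** *Under Assumption 2, the hybrid controller keeps every execution that starts in the interior of the true freespace inside that interior. Almost every such execution converges to $x_d$.*

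The proofs are in Appendix B.3.

## 6 Online Reactive Planning Algorithm

When the mode changes, the robot does the following.

1. It truncates and slices $\mathcal F^{\mathcal I}$, and selects the spanning tree.
2. It constructs each $W_j$, the space $X$, and the maps of Propositions 1 and 2.
3. It stores these with the maps of Lemma 4, without multiplying out the composition.

At each control step, it passes $x$ forward through the stored maps, passes the direction $y_d-y$ backward, and applies (4).

## 7 Conclusion and Future Work

### 7.1 Conclusion

Holes, knots and links do not prevent an efficient change of coordinates in three dimensions. Every freespace satisfying Assumption 1 has a polynomial-time computable model in which straight lines navigate almost globally.

### 7.2 Future Work

We have not proved a polynomial bound on the multiplied-out size of $f$, on the description of $\Gamma$, or on path length when $k$ is unbounded. A rerouted duct can pass through ducts that are rerouted later, and we do not know whether the resulting growth can always be avoided.

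Unlike the planar map of [1], ours is only piecewise smooth and need not be the identity away from the obstacles. We therefore do not treat unfamiliar obstacles or differential drive robots. The exponents are large, and the algorithm has not been implemented.

## Appendix

### A Construction of Small Maps

Besides elementary PL topology, we use three published results.

- Every PL 2-sphere in $S^3$ bounds a PL ball on each side [15].
- Two families of equally many disjoint, full-dimensional PL balls in the interior of a connected PL manifold of dimension at least two are ambient isotopic (the disc theorem [19]).
- The graph of a triangulated 2-sphere with $m$ vertices has a planar straight-line drawing on an $O(m)\times O(m)$ grid, with any prescribed outer face, computable in polynomial time [18].

We also use three rules about small objects.

**(S1)** Smallness is preserved by a bounded number of compositions, inversions, restrictions, products, cones, images, preimages and closures of differences. It is also preserved by triangulating so that $n^{O(1)}$ given small polyhedra become subcomplexes. Indeed, hyperplane arrangements in fixed dimension have polynomial size, and each new vertex solves a linear system of bounded size. For derived subdivisions, we star each convex cell at the centroid of a top-dimensional simplex spanned by its vertices.

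**(S2)** A union of $n^{O(1)}$ objects that are small with common exponents is small. Abstractly glued spaces are triangulated compatibly and realized on the moment curve in $\mathbb R^7$.

**(S3)** Isomorphic small complexes of convex cells have a small cell-preserving homeomorphism, obtained from their derived subdivisions.

Exponents grow with each use of (S1). Every small object below is therefore obtained in a bounded number of rounds, each treating polynomially many objects independently.

Call a ball *tame* if it has a small homeomorphism onto the standard simplex.

**Lemma A1.**

1. *A small homeomorphism between the boundaries of tame balls extends to a small homeomorphism of the balls.*
2. *Small arcs and discs are tame. Small circles and 2-spheres have small homeomorphisms onto the boundary of a simplex.*
3. *Small convex polytopes, cones over small discs or 2-spheres, and products of small discs with $I$ are tame.*

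*Proof.* For (1), pass to the standard simplex and cone the map from its centroid. Arcs and circles are immediate, and convex polygons follow by coning.

Given a triangulated disc, join a new vertex $w$ to its boundary vertices $u_0,\dots,u_q$. Draw the resulting sphere on the grid with outer face $wu_0u_q$. The rays from $w$ through the $u_i$ cut the image of the disc into a row of convex cells. This row is isomorphic to the convex polygon with vertices $(i,i(q-i))$, cut by vertical lines. By (S3), the disc is tame.

A sphere is the union of a triangle and a disc, which proves (2). Part (3) follows by coning or taking products. ∎

Consequently, a small homeomorphism between discs in the boundaries of two tame 3-balls extends over the balls. Also, cutting along two edge paths shows that a small annulus has a small product structure.

**Lemma A2.** *Let tame 3-balls $U_a$ be indexed by the nodes of a tree of bounded degree with $n^{O(1)}$ nodes. Suppose $U_a\cap U_{a'}$ is a disc in both boundaries for adjacent nodes, and is empty otherwise. Then their union is tame.*

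*Proof.* Walk around the tree, listing each edge twice. Place the entries on every second vertex of a convex polygon with vertices $(i,i^2)$, and join equal entries by chords. These disjoint chords cut out convex polygons $\Pi_a$, adjacent as in the tree. Put $V_a=\Pi_a\times I$.

Orient the $U_a$ coherently. Map each disc $U_a\cap U_{a'}$ onto $V_a\cap V_{a'}$ by a small homeomorphism respecting the boundary orientations.

For fixed $a$, order its $O(1)$ discs. Join each to the next by disjoint edge paths through the rest of $\partial U_a$, subdividing as needed. Do the same in $\partial V_a$, with corresponding endpoints. In each sphere, removing the discs and cutting along the paths leaves one disc. The orientations ensure that the two boundaries match.

Lemma A1 extends the maps over $\partial U_a$, and then over $U_a$. Together they carry the union onto a convex prism. ∎

**Lemma A3.** *A small 3-manifold $W$ has a small collar $\partial W\times I\to W$. If disjoint tame balls are attached to $W$ along disjoint small discs, the result has a small homeomorphism onto $W$.*

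*Proof.* Take a barycentric subdivision, and color the boundary vertices with three colors according to the dimensions of their carriers. Let $\lambda_v$ be the barycentric coordinate of $v$. Attach an external collar $\partial W\times[0,\infty)$.

For a boundary vertex $v$, let $U$ be its star in $W$, and let

$$V=\{(x,t):x\in\operatorname{star}(v,\partial W),\ 0\le t\le\lambda_v(x)\}.$$

Both are cones over discs, and they meet in a disc. Hence $U\cup V$ is tame. By Lemma A1, there is a small homeomorphism $U\cup V\to U$ that fixes the link of $v$ and sends $(x,\lambda_v(x))$ to $x$.

These maps fit together for all vertices of color $i$. Let $\lambda_i$ be the sum of their coordinates, and extend the map above its graph by $(x,t)\mapsto(x,t-\lambda_i(x))$. The composition over the three colors carries $W\cup(\partial W\times I)$ onto $W$ and sends $(x,1)$ to $x$. Its restriction to $\partial W\times I$ is the collar.

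Now let a tame ball $V$ be attached along a disc $E$, and let $U=E\times I$ in the collar. Then $U\cup V$ is tame. The identity on $\partial U\setminus\operatorname{int}E$ extends to a small homeomorphism $U\cup V\to U$. Do this for all the balls at once. ∎

Say that $Y$ has *bounded type* if it is a union of $O(1)$ tame 3-balls $U_i$ and carries a small graph $\Lambda\subset\bigcup\partial U_i$ with these properties:

- $\Lambda$ has $O(1)$ vertices and $O(1)$ polygonal edges, and each $\Lambda\cap\partial U_i$ is a subgraph.
- For $i\ne j$, the set $U_i\cap U_j$ lies in both boundaries. It is a union of vertices and edges of $\Lambda$ and of discs bounded by cycles of $\Lambda$.

**Lemma A4.** *Such a $Y$ has a small homeomorphism onto a simplicial complex with $O(1)$ simplices, taking $\Lambda$ and each $\partial U_i$ to subcomplexes.*

*Proof.* Each component of $\partial U_i\setminus\Lambda$ is contained in or disjoint from each other $U_j$. Add $O(1)$ edge paths within these components until every $\Lambda\cap\partial U_i$ is connected and contains an edge. Each component, cut open along $\Lambda$, is now a small disc with $O(1)$ sides.

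Parametrize the edges by small homeomorphisms from $I$, and extend over these discs by Lemma A1. This identifies $\bigcup\partial U_i$ with $O(1)$ polygons glued affinely along edges. The second barycentric subdivision of that complex is simplicial. Finally, map each $U_i$ to the cone over the image of its boundary. ∎

**Lemma A5.** *Let disjoint small discs $E_1,\dots,E_{2m}$ in a small, connected, closed surface be matched in pairs. There are disjoint small strips joining the paired discs and meeting the discs only along their two end arcs.*

*Proof.* In the complement of the open discs, choose a tree touching each $\partial E_i$ at one leaf. A derived neighborhood $D$ of this tree is a small disc meeting each $E_i$ in an arc. Renumber the $E_i$ in their order around $D$, and let $\pi(i)\in\{1,\dots,m\}$ label the pair of $E_i$.

Use Lemma A1 to map $D$ onto a planar comb whose $i$th tooth is $[3i,3i+1]\times[0,2\pi(i)]$, sending $D\cap E_i$ to the top of that tooth. Extend so that $E_i$ maps to the unit square above the tooth.

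A derived neighborhood of the disc $D\cup\bigcup E_i$ adds a small annulus. Extend over it so that the image is a rectangle containing the comb and all the squares. Paired squares have the same height, and different pairs occupy disjoint height intervals. Join each pair by a horizontal strip and pull back. ∎

### B Proofs

#### B.1 Proofs of Results in Section 3

**Proof of Lemma 1.** Center at each vertex $v$ of $\partial\mathcal F$ an axis-parallel box $Q_v$ with half-sides $a(1,q,q^2)$. Choose the integer $q\ge1$ so that no corner of $Q_v$ lies in the plane of a triangle at $v$, and no edge of $Q_v$ meets an edge at $v$. This excludes $O(n)$ values. Choose $a=(nL)^{-O(1)}$ so that the boxes are disjoint and each meets only triangles containing its center.

Let $B$ be the closure of $\mathcal F\setminus\bigcup Q_v$. Each $\mathcal F\cap Q_v$ is a cone over the disc $\mathcal F\cap\partial Q_v$. Lemma A3 therefore gives a small homeomorphism $\mathcal F\to B$.

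Triangulate $B$. Take $z$ with coefficients $(1,t,t^2)$, separating all vertices of $B$ and of $\mathcal F$. Each pair of vertices excludes at most two values, so an integer $t\le n^{O(1)}$ works. This bound is independent of $a$. We may thus choose $a$ in advance so that each horizontal plane meets at most one box.

Near each point, $\partial B$ is a plane, two half-planes, or three planar sectors. The last case occurs where an edge crosses a box face, where a box edge crosses a triangle, or at a box corner. In each instance, two of the sectors have angle less than $\pi$. A horizontal plane through the apex meets each of these in at most one ray, and the third sector in at most two. This proves (2).

A generic section of $B$ is a section of $\mathcal F$ with at most one convex polygon removed. At most two members of a nested sequence of components touch that polygon, since the middle one of three would separate the other two. The remaining members are components of the section of $\mathcal F$. This proves (3). ∎

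**Proof of Lemma 2.** Suppose a convex polytope has no vertex in a closed slab. Its part in the slab is then combinatorially the product of its middle section with $I$, compatibly with faces. Rule (S3) gives the assertion about ducts.

Now consider the part $B_v$ of $B$ in the critical slab of $v$. Put

$$N=B_v\cap\{\lambda_v\ge\tfrac12\}.$$

Each ray from $v$ in its star leaves $N$ exactly once. Thus $N$ is a cone over a copy of the link of $v$, and is tame. The set $N\cap\partial B$ is a disc or is empty.

Cut all simplices along $\lambda_v=\tfrac12$. The new vertices are midpoints of edges at $v$, and they lie outside the slab. Hence $B_v\cap\{\lambda_v\le\tfrac12\}$ is a small product $G\times I$, where $G$ is a planar surface. It meets $N$ in $\alpha\times I$ for some $\alpha\subset\partial G$. The rest of $\partial G\times I$ lies in $\partial B$.

The set $\alpha$ is a half-size copy of the section of the link at height $z(v)$. By Lemma 1(2), it is empty, a circle, or a union of at most two arcs.

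A wall not containing $v$ is therefore an annulus $c\times I$, where $c$ is a boundary circle of $G$ disjoint from $\alpha$. A wall $A_v$ containing $v$ is the disc $N\cap\partial B$ with at most two bands attached. It is orientable, so it has genus zero if there are fewer than two bands. With two bands, it has Euler characteristic $-1$ and has boundary at both the top and bottom of the slab. It is then a pair of pants. ∎

**Proof of Lemma 3.** (a) By isotopy extension, identify each regular slab, together with its ducts, with the product of its middle plane and $I$. For a cut duct of depth $m$, put $\sigma=4^{-m-1}$. Realize its lower stub as

$$(P\times[0,\sigma])\cup(P^+\times[\sigma/2,\sigma]),$$

and its upper stub symmetrically. This adds only a collar of $P$ to the abstract description. All ducts in the holes of $P$ are cut and have greater depth. Their stubs have height at most $\sigma/4$, so the stubs are disjoint.

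(b) Let $e$ be a non-tree duct of depth $\delta_j$. Let $\mathcal C$ consist of all ducts of depth greater than $\delta_j$, together with the non-tree ducts of depth $\delta_j$. Cut $\mathcal C$ and embed the result as in (a).

The ends of $e$ are joined by tree ducts of depth at most $\delta_j$, none of which is cut. Both feet therefore lie on one component $B'$. The open column between them misses $B'$, so they border the same component of $\mathbb R^3\setminus B'$.

That complementary component has connected boundary. Otherwise, a loop through it and $B'$ would cross a closed surface exactly once, which is impossible in $\mathbb R^3$.

It follows that the ends of the outer annulus of $e$ are joined by a path in $\partial B$ avoiding the open lateral annuli of $\mathcal C$. All ducts cut in $W_j$ belong to $\mathcal C$, so this path lies in $\partial W_j$. ∎

**Proof of Proposition 1.**

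*Step 1: $X$ is a tree of punctured spheres.* For a chamber $M$, let $\hat M$ be its union with the cones over its capped walls. The space $X$ consists of three kinds of pieces:

- the spaces $\hat M$;
- the tree ducts with their 2-handles, each a product of a 2-sphere with $I$;
- the stubs of the non-tree ducts.

Two pieces are disjoint or share one boundary sphere. Their adjacency graph is the spanning tree, subdivided and with leaves added.

Each piece is PL homeomorphic to $S^3$ with disjoint open balls removed. This is clear for the last two kinds. For $\hat M$, fill every boundary sphere with a stub. The result is $M^+$ with cones on its boundary, where $M^+$ is the component containing $M$ after all ducts are cut. By Lemma 3(a), $M^+$ embeds in $\mathbb R^3$. Its boundary consists of spheres, so Alexander's theorem shows that the result is $S^3$.

*Step 2: every piece has bounded type.* Again only $\hat M$ needs an argument. Use the notation from the proof of Lemma 2, and let $G_M$ be the part of $G$ in $M$. Cap each boundary circle of $G_M$ that misses $\alpha$, obtaining a surface $\hat G$.

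For the wall $c\times I$ over such a circle, Lemma A1 extends the product structure over its two caps and then over its cone. Thus $G_M\times I$ together with these cones has a small identification with $\hat G\times I$.

If $v\notin M$, then $\hat G$ is a sphere and $\hat M=\hat G\times I$. If $v\in M$, every component of $\hat G$ meets $\alpha$. There are then at most two components, each a disc or an annulus, and

$$\hat M=(\hat G\times I)\cup N\cup\operatorname{cone}(\hat A_v).$$

The last term is absent when $v$ is an interior vertex.

By Lemma A1, $\hat G$ has a small homeomorphism onto a surface with $O(1)$ triangles in which $\alpha$ is a subcomplex. Take as balls the prisms over these triangles, together with $N$ and $\operatorname{cone}(\hat A_v)$ when present. Let $\Lambda$ consist of the prism edges and the boundary circle of $N\cap\partial B$.

The ball $N$ meets the cone in the disc $N\cap\partial B$. All other intersections are unions of faces, edges and vertices of prisms. This is bounded type. In particular, the tree of pieces has bounded degree.

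*Step 3: splitting the pieces.* In each sphere shared by two pieces, mark a small triangle disjoint from both of their graphs $\Lambda$. Add its boundary to both graphs. By Lemma A4, every piece $Y$, with its marked triangles, has a small homeomorphism onto one of finitely many marked simplicial complexes.

Each such complex is a punctured sphere. It splits into two PL balls with disjoint interiors, the first meeting each boundary sphere in its marked disc and the second in the complementary disc. To see this, use the disc theorem to center the removed balls on an equator. Then use it on each boundary sphere to move the marked disc to the upper hemisphere.

Fix a splitting for each of the finitely many complexes, together with PL homeomorphisms of both halves onto a simplex. These data can be made rational by perturbing subdivision vertices within their carriers. Pulling back gives $Y=Y^+\cup Y^-$ with both halves tame.

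*Step 4: assembly.* By Lemma A2, both $X^+=\bigcup Y^+$ and $X^-=\bigcup Y^-$ are tame balls. They cover $X$ and have disjoint interiors, so they meet along their common boundary. Map $X^+$ onto one cube of $S^3$, and extend over $X^-$ by Lemma A1. ∎

#### B.2 Proofs of Results in Section 4

**Proof of Proposition 2.** First attach 2-handles along all inner annuli of the non-tree ducts of depth $\delta_j$, using the holes as their discs. The result is $W_j$ with a ball $H=P^+\times[\tfrac13,\tfrac23]$ attached along the two feet of each such duct.

By Lemma 3(b), we may apply Lemma A5 on each component of $\partial W_j$. This joins the paired feet by disjoint small strips.

For each such strip $J$, join its end arcs by a small strip $J'$ along the lateral side of $H$. The boundary surface is obtained from $\partial B$ by replacing annuli with discs, so it is orientable. Hence $J\cup J'$ is an annulus. These annuli are pairwise disjoint. Attach a 2-handle $H'$ along each.

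The balls $H$ and $H'$ meet in the disc $J'$, so $H\cup H'$ is tame by Lemma A2. It meets $W_j$ in the union of the two feet and $J$, which is a disc. These discs are pairwise disjoint, and Lemma A3 gives the small homeomorphism onto $W_j$. ∎

**Proof of Theorem 1.** Use Lemma 1, then Proposition 2 for $j=1,\dots,k$, then the inclusion $W_k\subset X$ and Proposition 1. Each map is computed from the slicing of $B$ in a bounded number of rounds, independently of the other stages. Since $k\le b_1(\mathcal F)\le n$, the total time is polynomial.

Build the complement of $f(\mathcal F)$ by reading the chain backward. It begins with the cones, which are balls. A 2-handle of the manifold meets the complement built so far in its two end discs, and so is a 1-handle of the complement. An orientable manifold built from balls and 1-handles is a union of handlebodies. This proves (1).

To evaluate a factor, locate the point in one of its simplices and apply an affine map. With a common denominator, this adds $O(\log nL)$ bits, which proves (2). Choosing one simplex from each factor defines a convex set on which $f$ is affine, which proves (3). ∎

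**Proof of Lemma 4.** Take a small collar of $\partial W$. The union of a 2-handle with the collar over its attaching annulus has a small identification with $\{r\le2,\ |t|\le1\}$, in which the handle is $\{r\le1\}$.

The map (2) is the identity where $r=2$ or $|t|=1$, so it extends by the identity over the rest of $W^\circ$. For $|t|<1$, it increases the radius strictly from $0$ to $2$ as $r$ runs from $1$ to $2$. It therefore omits from $(W')^\circ$ exactly the arc $p=0$.

The map is the identity on $r\ge2-|t|$. Elsewhere, its radial factor is positive and the new radius has derivative greater than one in $r$. So it is locally bi-Lipschitz.

For a cone, identify its union with the collar with $\{r\le2\}\subset\mathbb R^3$, the cone being $\{r\le1\}$, and use (3). ∎

**Proof of Theorem 2.** In the chain of Theorem 1, replace each inclusion arising from a round of handles or cones by the map of Lemma 4. This gives a locally bi-Lipschitz open embedding $\mathcal F^\circ\to S^3$.

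Each factor is semialgebraic and omits a set of dimension at most one. Semialgebraic maps do not increase dimension, so the composition also omits a set of dimension at most one. This set is closed, and it contains a small point coming from one of the cones.

Move that point to the center of the second cube by a small homeomorphism. If it lies on the common boundary, first apply a fixed PL homeomorphism that moves this boundary off itself. Then exchange the cubes if necessary, and cone from the point.

Finally, map the first cube into $\mathbb R^3$ by the identity, and the punctured second cube by $p\mapsto p/\|p\|_\infty^2$. The resulting composition is $h$.

There are $O(k+1)$ factors, each with $n^{O(1)}$ branches of bounded degree. Inverting (2) requires solving a quadratic equation, and the other formulas have rational inverses on each branch. One-sided directional derivatives of locally Lipschitz maps obey the chain rule. They are computed factor by factor, choosing a branch that contains the initial part of the given ray. ∎

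#### B.3 Proofs of Results in Section 5

**Proof of Theorem 3.** Let $x\ne x_d$. Follow the segment from $h(x)$ toward $y_d$ until it first reaches $y_d$ or $\Gamma$, and let $\gamma$ be its preimage. This is a bounded semialgebraic arc, so it is piecewise smooth and has finite length. Its far endpoint is $x_d$ in the first case and lies on $\partial\mathcal F$ in the second.

Parametrize $\gamma$ by arclength $\ell$. Its right tangent is $w/\|w\|$. The function $s(\gamma(\ell))$ is Lipschitz, is positive before the endpoint, and vanishes at the endpoint. Hence $\dot\ell=s(\gamma(\ell))$ has a unique solution for all forward time. This solution approaches the endpoint without reaching it, and gives a solution of (4).

Conversely, along any absolutely continuous solution away from $x_d$, the chain rule makes $\dot y$ a positive multiple of $y_d-y$ almost everywhere. The solution therefore follows $\gamma$ and satisfies the same scalar equation. Uniqueness at $x_d$ follows from $\|u(x)\|\le\|x-x_d\|$. This proves (1).

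The field is nonzero away from $x_d$. Convergence fails exactly when $[h(x),y_d]$ meets $\Gamma$. This is a closed semialgebraic condition. The corresponding model points lie on rays from $y_d$ through $\Gamma$, which form a set of dimension at most two. This proves (2).

For (3), choose one branch of each factor. This covers $\gamma$ by $n^{O(k+1)}$ sets. Each is the projection of a set in $\mathbb R^{O(k+1)}$ defined by $O(k+1)$ polynomial conditions of bounded degree.

A set in $\mathbb R^m$ defined by $q$ such conditions has at most $(q+2)^{O(m)}$ components [20]. Since $k\le n$, all but finitely many planes perpendicular to a coordinate axis meet $\gamma$ in at most $n^{O(k+1)}$ points. Integrating this count bounds the variation of each coordinate by $n^{O(k+1)}\operatorname{diam}\mathcal F$. ∎

**Proof of Theorem 4.** At an update, every unmapped obstacle is farther than $R$ from the robot. Before the next update, the robot travels at most $T<R$ and remains in $(\mathcal F^{\mathcal I})^\circ$. By induction, it stays in the interior of the true freespace.

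Let $\Phi_{\mathcal I}$ be the time-$T$ map in mode $\mathcal I$, and let $Z_{\mathcal I}$ be the exceptional set from Theorem 3. In model coordinates, $\Phi_{\mathcal I}$ is a Borel map preserving each ray from $y_d$. On each component of such a ray with $\Gamma$ removed, it is a scalar Lipschitz flow in the arclength of the preimage. It thus has a locally Lipschitz inverse there. By Fubini's theorem in polar coordinates, and because $h$ is locally bi-Lipschitz, preimages of null sets under $\Phi_{\mathcal I}$ are null.

The mode only grows, so it is eventually constant. An execution that fails to converge must therefore start in a set

$$\Phi_{\mathcal I_0}^{-1}\cdots\Phi_{\mathcal I_{m-1}}^{-1}(Z_{\mathcal I_m})$$

for some finite sequence of modes. There are countably many such sets, and each is null. ∎
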